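# Small Bias Forces Smoothness: Bayesian Means of Simulations with Exponential-Family Inputs

Claude

*Autonomous unpublished manuscript*

Quadrature-based simulation estimators of a Bayesian mean $\alpha=E\{r(Z)\}$ are usually analyzed under two separate hypotheses: a run of length $t$ has bias $b(z)/t^\gamma$ and variance $\sigma^2(z)/t$ to leading order, and the function $r$ is smooth. We determine how much smoothness the first hypothesis already implies. We assume that the parameter $z\in[0,1]^d$ acts only through exponential-family inputs, that $\gamma>1/2$, and that the two expansions are uniform near $[0,1]^d$. A triple $(r,b,\sigma^2)$ can then arise if and only if $b$ and $\sigma^2$ are continuous, the Cramér–Rao inequality holds, and $r$ has modulus of smoothness $o([h^2\log(1/h)]^\gamma)$. The logarithm cannot be removed, even for regenerative time averages. It follows that when $d<4\gamma(2\gamma-1)$, a simulation budget $c$ yields mean-squared error $(E\{\sigma^2(Z)\}+o(1))/c$ with no smoothness assumption. Finally, for priors with density bounded above and away from zero, we find the exact worst-case rate for weighted averages of equal-length runs with bounded total absolute weight. When $\gamma=1$, this rate is $c^{-1/2}$ for $d\le3$, $(\log c/c)^{1/2}$ for $d=4$, and polynomially slower for $d\ge5$.

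Additional Key Words and Phrases: Bayesian simulation, nested simulation, bias, inverse theorem, regenerative process, convergence rate

## 1. INTRODUCTION

Suppose that an analyst simulates a queueing network whose service and interarrival times are gamma with uncertain parameters. Let $r(z)$ be the long-run average cost under the parameter vector $z$, and let $Z$ have the prior or posterior distribution $\mu$. The analyst wants the Bayesian mean
$$\alpha=E\{r(Z)\}.$$
A run of length $t$ under $z$ returns an estimate $\hat r_t(z)$ whose mean and variance typically satisfy
$$r_t(z)=r(z)+\frac{b(z)+o(1)}{t^\gamma},\qquad v_t(z)=\frac{\sigma^2(z)+o(1)}{t}. \tag{1}$$

Andradóttir and Glynn (2016) study weighted averages of $m$ such runs under the budget $c=mt$. Independent sampling of the parameter values gives the rate $c^{-\gamma/(2\gamma+1)}$. Quasi-random points and Simpson's rule can give $c^{-1/2}$, provided that $r$ has bounded variation or four derivatives, respectively. In their Remarks 4.11 and B.5, they caution that such smoothness can be hard to check.

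In the network example, however, the parameter reaches the simulation program only through the variates it reads, and $t$ variates can hardly distinguish parameters much closer than $t^{-1/2}$. So $r_t$ is smooth at that scale, and (1) says that $r$ is close to $r_t$. This raises the question that we answer here: *which functions $r$, $b$, and $\sigma^2$ can appear in (1) at all?* For exponential-family inputs, $\gamma>1/2$, and expansions that are uniform near a compact parameter box, we obtain:

(i) a complete description of the possible triples, according to which $r$ has $2\gamma$ derivatives up to an exact logarithmic factor (Theorem 3.6);

(ii) an estimator that attains the rate $c^{-1/2}$ with no smoothness assumption when $d<4\gamma(2\gamma-1)$ (Theorem 4.1); and

(iii) matching upper and lower bounds showing that this dimension is the exact threshold for averages of equal-length runs with bounded total absolute weight (Theorem 4.2).

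The closest earlier work on (i) concerns Bernoulli inputs. Lorentz (1963) stated without proof a theorem which says, in our terms, that nonnegative estimators with bias of order $t^{-\gamma}$ (suitably weighted at the endpoints) exist only for $r\in C^{2\gamma}$. Holtz, Nazarov, and Peres (2011) gave a counterexample. They also proved that, for noninteger $2\gamma$, the class $C^{2\gamma}$ is the right one for Bernoulli factories, whose approximations are monotone in $t$. Jiao, Han, and Weissman (2018) proved equivalences between bias and smoothness for jackknife and bootstrap estimators, again without a logarithm. We treat arbitrary estimators in multiparameter families. As a by-product, we obtain the correct form of Lorentz's statement away from the endpoints when $\gamma>1/2$ (Corollary 3.7). For a different approach to the differentiability of steady-state means, based on Lyapunov conditions, see Rhee and Glynn (2017).

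As for (ii), multilevel Monte Carlo with run lengths $1,2,4,\ldots$ gives the rate $c^{-1/2}\log c$ under (1) in every dimension, see Giles (2008). Other fast methods use couplings (Glynn and Rhee, 2014), a representation of $r(z)$ as a smooth function of means (Blanchet and Glynn, 2015), or assumed smoothness in $z$ (Chen, Naslidnyk, and Briol, 2025). Below the critical dimension, Theorem 4.1 removes the logarithm with none of these.

Several of our tools are borrowed. Deducing smoothness from a dyadic series of approximations is Bernstein's method, see for example DeVore and Lorentz (1993). Gaining a logarithm by estimating an approximating polynomial without bias goes back to Lepski, Nemirovski, and Spokoiny (1999); see also Cai and Low (2011). The interpolation control variate and the bump functions of Section 4 are due to Bakhvalov, see for example Novak (1988).

Section 2 explains informally where the logarithm comes from. Section 3 proves the characterization, Section 4 applies it to Bayesian means, and Section 5 concludes. Two lemmas are proved in the appendix.

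## 2. HEURISTIC ARGUMENTS

This section is motivation only and is not used in the proofs.

Let the inputs be $N(z,1)$, and suppose that $r$ contains a ripple $a\cos(\omega z)$. The minimum-variance unbiased estimator of the ripple from $t$ inputs is
$$a\,e^{\omega^2/(2t)}\cos(\omega\bar\xi_t),$$
where $\bar\xi_t$ is the sample mean. A simulation satisfying (1) may ignore the ripple while $t^{-\gamma}\gg a$, but must reproduce it once $t^{-\gamma}$ falls below $a$. At that point its noise is about $t^{-\gamma}e^{\omega^2/(2t)}$, and this must be $O(t^{-1/2})$. Hence $\omega^2$ can be as large as a multiple of $t\log t$, and no larger. The amplitude allowed at wavelength $h=1/\omega$ is therefore of order
$$\phi(h)=[h^2\log(1/h)]^\gamma .$$

With this much smoothness, $m$ well-chosen random points should integrate $r$ with error $m^{-1/2}\phi(m^{-1/d})$. The bias is of order $(m/c)^\gamma$. Both terms can be made $o(c^{-1/2})$ exactly when $d<4\gamma(2\gamma-1)$.

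## 3. THE FUNCTIONS THAT CAN BE SIMULATED

We derive necessary conditions in Section 3.1, construct simulations in Section 3.2, and combine the two in Section 3.3. Throughout the paper, $\gamma>1/2$ and an integer $k>2\gamma$ are fixed.

ASSUMPTION 3.1. *Suppose that:*

*(i). The parameter set $\mathcal Z=[0,1]^d$ lies in an open set $\mathcal O\subset\mathbb R^d$.*

*(ii). Under $z\in\mathcal O$, the inputs $\xi_1,\xi_2,\ldots$ are i.i.d. with density $\exp(\theta(z)\cdot T(x)-\psi(\theta(z)))$ with respect to a fixed measure. The statistic $T$ is $\mathbb R^d$-valued with nonsingular covariance $\Sigma(z)$, and $\theta$ is a $C^\infty$ diffeomorphism of $\mathcal O$ onto an open subset of $\mathbb R^d$ contained in the natural parameter space.*

*(iii). For $t\in\mathbb N$, the estimate $\hat r_t(z)=H_t(\xi_1,\ldots,\xi_t,V)$ is square integrable. Here $V$ is auxiliary randomness independent of the inputs, and neither $H_t$ nor the law of $V$ depends on $z$.*

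We call such a sequence $(H_t)$ an *input-driven simulation*. In the network example, $\xi_i$ holds one variate from each gamma stream, and a run of length $t$ reads at most $t$ variates per stream. Some condition like part (iii) is needed, since otherwise $H_t=r(z)$ would be allowed for any function $r$.

Write $T_i=T(\xi_i)$, let $I(z)$ be the Fisher information of one input, and let $\nu(z)=E_z\{T_1\}$. We use two standard facts about exponential families: $\nu$ is a $C^\infty$ diffeomorphism onto its image, and the mean $r_t$ and variance $v_t$ of $H_t$ are $C^\infty$ in $z$.

A *cube* is a set $Q=[-\varrho,1+\varrho]^d\subset\mathcal O$ with $\varrho>0$. We write $Q\prec Q'$ if $Q$ lies in the interior of $Q'$. The supremum norm on $Q$ is $\|\cdot\|_Q$, and the $L^p$ norm of a random variable is $\|\cdot\|_p$. In this section, $C$ denotes constants that depend only on the input family, $\gamma$, $k$, and the cubes involved.

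ASSUMPTION 3.2. *There are a cube and bounded functions $r$, $b$, $\sigma^2$ on it such that, uniformly on that cube as $t\to\infty$:*

*(i). $t^\gamma(r_t-r)\to b$.*

*(ii). $t\,v_t\to\sigma^2$.*

These are parts (iv) and (i) of Assumption 4.2 of Andradóttir and Glynn (2016), with bounded coefficients, imposed on a neighborhood of $\mathcal Z$.

For continuous $f$ on $Q$, let $\omega_k(f,h)$ be the largest absolute value of a $k$th difference of $f$ with step length at most $h$. Define
$$K_Q(f,h)=\inf_{g\in C^k(Q)}\left(\|f-g\|_Q+h^k\|g\|_{C^k(Q)}\right),\qquad [f]_Q=\sup_{0<h\le1/2}\frac{K_Q(f,h)}{\phi(h)},$$
where $\phi(h)=[h^2\log(1/h)]^\gamma$. For $h\le1$, $K_Q(f,h)$ lies within constant factors of $\omega_k(f,h)+h^k\|f\|_Q$ (Johnen and Scherer, 1977). Since $h^k=o(\phi(h))$, the conditions $O(\phi)$ and $o(\phi)$ mean the same for $K_Q$ as for $\omega_k$. Note also that $\|f\|_Q\le C[f]_Q$.

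### 3.1. Necessary conditions

The following lemma says that if the mean of a statistic is small, then so are its derivatives, even though the statistic itself may be much larger than its mean. It is proved in the appendix.

LEMMA 3.1. *Let $Q\prec Q'$, $t\ge2$, and $t^{-\gamma-1}\le\Delta\le1$. Let $H$ be a function of $(\xi_1,\ldots,\xi_t,V)$ with mean $f(z)=E_z\{H\}$. If $E_z|H|\le1$ and $|f(z)|\le\Delta$ on $Q'$, then*
$$\|f\|_{C^j(Q)}\le C\Delta\,(t\log t)^{j/2},\qquad 0\le j\le k.$$

PROPOSITION 3.2. *Let $Q\prec Q'$. Suppose that an input-driven simulation satisfies $E_z|H_t|\le B$ and $|r_t(z)-r(z)|\le Bt^{-\gamma}$ for all $z\in Q'$ and $t\in\mathbb N$. Then:*

*(a). $r_t\to r$ in $C^j(Q)$ for every integer $0\le j<2\gamma$.*

*(b). $[r]_Q\le CB$.*

*(c). If $t^\gamma(r_t-r)$ converges uniformly on $Q'$, then $K_Q(r,h)=o(\phi(h))$.*

Proof: By scaling, take $B=1$. For $t\le s\le2t$, apply Lemma 3.1 to $(H_s-H_t)/2$, viewed as a function of $2t$ inputs, with $\Delta=t^{-\gamma}$. This gives
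$$\|r_s-r_t\|_{C^j(Q)}\le Ct^{-\gamma}(t\log 2t)^{j/2}. \tag{2}$$
When $j<2\gamma$, the right side is summable over $t=1,2,4,\ldots$. Thus $(r_t)$ is Cauchy in $C^j(Q)$, which proves (a).

When $j=k$, the right side of (2) grows geometrically along the same sequence. Lemma 3.1 with $\Delta=1$ bounds $\|r_2\|_{C^k(Q)}$, so summing yields
$$\|r_{2^J}\|_{C^k(Q)}\le C2^{-J\gamma}(J2^J)^{k/2},\qquad J\ge1. \tag{3}$$
Given $h\le1/2$, let $J$ be the largest integer with $J2^J\le h^{-2}$. Then $2^{-J}\le Ch^2\log(1/h)$. Taking $g=r_{2^J}$ gives $K_Q(r,h)\le C2^{-J\gamma}\le C\phi(h)$, which proves (b).

For (c), let $\tilde H_t=(2^\gamma H_{2t}-H_t)/(2^\gamma-1)$. Its mean $\tilde r_t$ satisfies $\|\tilde r_t-r\|_{Q'}=o(t^{-\gamma})$. Apply Lemma 3.1 to a fixed small multiple of $\tilde H_{2t}-\tilde H_t$, which uses $4t$ inputs. Take $\Delta$ to be the larger of $(4t)^{-\gamma-1}$ and the supremum norm of its mean, so that $\Delta=o(t^{-\gamma})$. Summing as before gives (3) for $\tilde r_{2^J}$, with $o(1)$ in place of $C$. Now take $g=\tilde r_{2^J}$. □

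### 3.2. Two constructions

Fix $Q\prec Q'$ and a closed box $D$ containing every point within distance one of $\nu(Q')$. We use $\nu$ as the coordinate in this subsection.

Let $p(\nu)=\sum_{j\le N}A_j[\nu,\ldots,\nu]$ be a polynomial of degree at most $N\le t$, where $A_j$ is a symmetric $j$-linear form. Let $U_tp$ be the statistic obtained by replacing each term with the average of $A_j[T_{i_1},\ldots,T_{i_j}]$ over distinct indices $i_1,\ldots,i_j\le t$. Then $U_tp$ is linear in $p$, does not depend on $z$, and has mean $p(\nu(z))$. With $\nu=\nu(z)$ and $\bar T_t=\sum_{i\le t}T_i/t$, put
$$R_1p=U_tp-p(\nu),\qquad R_2p=R_1p-\nabla p(\nu)\cdot(\bar T_t-\nu).$$
The next lemma is also proved in the appendix.

LEMMA 3.3. *There is a constant $C_0$ such that, if $p$ has degree at most $N\le t/2$ and $z\in Q'$, then $|\nabla p(\nu(z))|\le C_0N\|p\|_D$ and*
$$\|R_lp\|_{2k}\le C_0\|p\|_D\,(N/\sqrt t)^l\,e^{C_0N^2/t},\qquad l=1,2.$$

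PROPOSITION 3.4. *Let $r$ and $b$ be continuous on $Q'$, with $[r]_{Q'}\le1$ and $\|b\|_{Q'}\le1$. There is an input-driven simulation with the following properties on $Q$:*

*(a). $|r_t-r|\le Ct^{-\gamma}$ and $\|\hat r_t-r\|_{2k}\le Ct^{-1/2}$ for all $t$.*

*(b). $r$ is continuously differentiable, and $tv_t\to\nabla r^{\mathsf T}I^{-1}\nabla r$ uniformly, where the gradient is taken in $z$.*

*(c). If $K_{Q'}(r,h)=o(\phi(h))$, then $t^\gamma(r_t-r)\to b$ uniformly. If $r=0$ and $b$ is constant, then $r_t=b/t^\gamma$.*

Proof: Multiply $r\circ\nu^{-1}$ by a smooth cutoff that is compactly supported in the interior of $\nu(Q')$ and equals one near $\nu(Q)$, and extend it by zero to $D$. This operation is bounded in both the supremum norm and the $C^k$ norm. Extend $b\circ\nu^{-1}$ continuously to $D$ without enlarging its range. We keep the names $r$ and $b$ for the extensions.

Let $\kappa=\min(\gamma-1/2,1/4)$. Choose $0<\epsilon\le1/2$ with $C_0\epsilon^2\le\kappa/2$, and set
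$$N_t=\lfloor\epsilon\sqrt{t\log t}\rfloor\le t/2 .$$
For $j\ge0$, let $p_j$ and $b_j$ be best uniform approximations on $D$ to $r$ and $b$ by polynomials of degree at most $N_{2^j}$. Put $p_{-1}=p_0$ and $b_{-1}=b_0$. Then $\|b_j\|_D\le2$ and $b_j\to b$ uniformly.

Jackson's theorem states that each $g\in C^k(D)$ is within $CN^{-k}\|g\|_{C^k(D)}$ of a polynomial of degree at most $N$. Hence $r$ is within $CK_{Q'}(r,1/N)$ of such a polynomial. Since $\phi(1/N_t)$ is of order $t^{-\gamma}$ for large $t$, we have $\|p_j-r\|_D\le C2^{-j\gamma}$. This improves to $o(2^{-j\gamma})$ when $K_{Q'}(r,h)=o(\phi(h))$.

Take a smooth $\zeta\ge0$ supported in $[0,2]$ with $\sum_{j\in\mathbb Z}\zeta(x-j)=1$. For real $t\ge1$, define
$$q_t=\sum_{j\ge-1}\zeta(\log_2t-j)\,(p_j+t^{-\gamma}b_j).$$
Only indices with $t/4<2^j<t$ contribute. Thus $q_t$ has degree at most $N_t$, and
$$\left\|\frac{\partial^l}{\partial t^l}\,[t(q_t-r)]\right\|_D\le Ct^{1-\gamma-l},\qquad l=0,1,2. \tag{4}$$
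Let $H_t=U_tq_t$. Then $r_t=q_t$, which gives (c) and the first bound in (a).

For the remaining claims, let $J=\lfloor\log_2t\rfloor$ and write
$$q_t=p_0+\sum_{j=1}^J(p_j-p_{j-1})+(q_t-p_J).$$
The term $p_0$ is constant. Every other piece $g$ has degree at most $N_s$ and satisfies $\|g\|_D\le Cs^{-1/2-\kappa}$, where $s=2^j$ or $s=t$, respectively. Since $s\le t$, we have $e^{C_0N_s^2/t}\le s^{\kappa/2}$. Lemma 3.3 therefore gives, on $Q'$,
$$\|R_lg\|_{2k}\le Ct^{-l/2}s^{(l-1-\kappa)/2}(\log s)^{l/2},\qquad |\nabla g|\le Cs^{-\kappa}\sqrt{\log s}.$$
Summing over the pieces, we find that $\|R_1q_t\|_{2k}\le Ct^{-1/2}$, which completes (a). We also find that $\|R_2q_t\|_{2k}=o(t^{-1/2})$ uniformly, and that $\nabla q_t$ converges uniformly on $\nu(Q')$. In the interior of that set, its limit must be $\nabla_\nu r$. Hence $tv_t\to\nabla_\nu r^{\mathsf T}\Sigma\nabla_\nu r$ uniformly on $Q$. This is (b), because $\Sigma^{-1}$ is the Fisher information in the coordinate $\nu$. □

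The same means can be produced by an ordinary steady-state time average.

PROPOSITION 3.5. *Under the hypotheses of Proposition 3.4, there is a regenerative cost process whose time averages form an input-driven simulation with the same means $r_t$. If $Y$ and $\tau$ are the cost and length of a cycle, then on $Q$ we have $r=E_z\{Y\}/E\{\tau\}$ and $v_t\le C/t$, and $tv_t$ converges uniformly.*

Proof: We choose the cycle lengths first and then solve the renewal equation for the costs. Let $V=(\tau_1,\tau_2,\ldots)$ consist of i.i.d. cycle lengths with
$$P\{\tau\ge s\}=s^{-1-\kappa/4},\qquad s\in\mathbb N.$$
Then $E\{\tau\}<\infty$ and $\pi_l=P\{\tau=l\}\le Cl^{-2}$. Let $y_1=q_1$ and $y_s=sq_s-(s-1)q_{s-1}$ for $s\ge2$. Define
$$f_s=\frac{y_s-\sum_{l<s}\pi_ly_{s-l}}{P\{\tau\ge s\}}
=y_s+\frac{\sum_{l<s}\pi_l(y_s-y_{s-l})}{P\{\tau\ge s\}} .$$
This is a polynomial of degree at most $N_s$. The process reads one input per step. At the $s$th step of a cycle it incurs the cost $U_sf_s$, computed from the $s$ inputs read so far in that cycle.

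The expected cost $a_s$ at time $s$ satisfies $a_s=P\{\tau\ge s\}f_s+\sum_{l<s}\pi_la_{s-l}$. By induction $a_s=y_s$, so the time average $\hat r_t$ has mean $q_t$.

Next we bound the costs. By (4),
$$\|y_s-r\|_D\le Cs^{-1/2-\kappa},\qquad \|y_{s+1}-y_s\|_D\le Cs^{-3/2-\kappa}.$$
In the sum $\sum_{l<s}\pi_l\|y_s-y_{s-l}\|_D$, the terms with $l\le s/2$ thus contribute at most $CE\{\tau\}s^{-3/2-\kappa}$. The other terms contribute at most $Cs^{-2}\sum_{i\le s}i^{-1/2-\kappa}\le Cs^{-3/2-\kappa}$. Therefore $\|f_s-q_s\|_D\le Cs^{-1/2-3\kappa/4}$. Lemma 3.3 and Proposition 3.4(a) now give
$$\|U_sf_s-r\|_2\le\|U_sq_s-r\|_2+Cs^{-1/2-3\kappa/4}\left(1+s^{\kappa/2}\sqrt{\log s}\right)\le Cs^{-1/2}.$$
Let $S_i$ be the sum of the absolute deviations of the costs from $r$ during cycle $i$. Minkowski's inequality yields $E\{S_i^2\mid V\}\le C\tau_i$. In particular, $E\{(Y-r\tau)^2\}\le C$.

Let $n(t)\le t$ be the index of the cycle that contains time $t$. It is a stopping time for the sequence of cycles, and $E\{n(t)\}/t\to1/E\{\tau\}$. We have
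$$t(\hat r_t-r)=\sum_{i=1}^{n(t)}(Y_i-r\tau_i)-\rho_t,$$
where $|\rho_t|\le S_{n(t)}$. Hence $E\{\rho_t^2\}\le CE\{\max_{i\le t}\tau_i\}=o(t)$, uniformly on $Q$. Wald's first identity and $q_t\to r$ show that $E\{Y-r\tau\}=0$. Wald's second identity then shows that $tE\{(\hat r_t-r)^2\}$ is at most $C$ and converges uniformly to $E\{(Y-r\tau)^2\}/E\{\tau\}$. The same holds for $tv_t$, because $t(q_t-r)^2\to0$ uniformly. □

### 3.3. The characterization

THEOREM 3.6. *Let $\gamma>1/2$, let the input family satisfy parts (i) and (ii) of Assumption 3.1, and let $r$, $b$, $\sigma^2$ be bounded functions on a cube. The following are equivalent:*

*(a). Some input-driven simulation satisfies Assumption 3.2 with these three functions, on some cube.*

*(b). On some cube, $b$ and $\sigma^2$ are continuous, $r$ is continuously differentiable, and*
$$\sigma^2\ge\nabla r^{\mathsf T}I^{-1}\nabla r,\qquad \omega_k(r,h)=o\left([h^2\log(1/h)]^\gamma\right)\ \text{ as }h\to0.$$

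*Moreover, every pair $(r,b)$ allowed by (b) is realized, with some $\sigma^2$, by the time averages of a regenerative process.*

Proof: Suppose that (a) holds on $Q'$, and let $Q\prec Q'$. The quantities $E_z|H_t|\le|r_t|+\sqrt{v_t}$ and $t^\gamma|r_t-r|$ are bounded uniformly in $t$ and $z\in Q'$. This follows from Assumption 3.2 for large $t$, and from the continuity of $r_t$ and $v_t$ for the finitely many other $t$. Proposition 3.2 gives the bound on $\omega_k$ and shows that $r_t\to r$ in $C^1(Q)$. Thus $b$ and $\sigma^2$ are uniform limits of continuous functions on $Q$. Letting $t\to\infty$ in the Cramér–Rao inequality $tv_t\ge\nabla r_t^{\mathsf T}I^{-1}\nabla r_t$ completes (b).

Conversely, suppose that (b) holds on $Q'$, and let $Q\prec Q'$. After scaling, Proposition 3.4 provides a simulation $(H_t)$ with the required $r$ and $b$ on $Q$, and with variance constant $\nabla r^{\mathsf T}I^{-1}\nabla r$. Choose a bounded, uniformly continuous function $g$ on $\mathbb R^d$ with $g(\nu(z))^2=\sigma^2-\nabla r^{\mathsf T}I^{-1}\nabla r$ on $Q$. Add $t^{-1/2}g(\bar T_t)G$ to $H_t$, where $G$ is an independent fair sign. The mean is unchanged, and $tv_t$ increases by $E_z\{g(\bar T_t)^2\}$. By Chebyshev's inequality, this converges to $g(\nu(z))^2$ uniformly on $Q$, which proves (a).

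The last statement follows from Proposition 3.5. □

COROLLARY 3.7. *Let $\gamma>1/2$, and let $r$ be positive and continuous near an interval $[x_0,x_1]$, where $0<x_0<x_1<1$. The following are equivalent:*

*(a). On some neighborhood of the interval, $r$ can be approximated uniformly with error $O(t^{-\gamma})$ by polynomials $\sum_{i=0}^t a_{t,i}\binom ti x^i(1-x)^{t-i}$ with all $a_{t,i}\ge0$.*

*(b). On some neighborhood of the interval, $\omega_k(r,h)=O([h^2\log(1/h)]^\gamma)$.*

Proof: The polynomials in (a) are exactly the means of nonnegative functions of $t$ Bernoulli($x$) inputs. For such functions $E|H_t|=r_t$ is bounded, so Proposition 3.2(b) shows that (a) implies (b). Conversely, replace the estimator $H_t$ of Proposition 3.4 by $\max(H_t,0)$. Its mean changes by at most $E|H_t-r|^{2k}/(\min r)^{2k-1}=O(t^{-k})$. □

Remark 3.8. *Take $d=\gamma=1$ and $r(z)=\sum_{j\ge1}\sqrt j\,4^{-j}\cos(2^jz)$. Truncating at $2^j\approx1/h$ shows that $K_Q(r,h)=O(h^2\sqrt{\log(1/h)})$. So $r$ is the steady-state mean of a regenerative system whose time average has bias $o(1/t)$ and variance $O(1/t)$. Yet $r$ is not $C^2$ on any interval, since its product with a smooth nonnegative bump has Fourier transform of order $\sqrt j\,4^{-j}$ at frequency $2^j$. The cycle lengths in our construction have finite mean and infinite variance.*

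Remark 3.9. *Proposition 3.2 does not need the variance to decay. It therefore applies to $H_t=f(X_t)$ for a bounded function $f$ of a recursion $X_t=\Phi(X_{t-1},\xi_t)$ with a fixed initial state. If $E_z\{f(X_t)\}$ converges at rate $t^{-\gamma}$ uniformly on a cube, then in the interior its limit has continuous derivatives of all orders below $2\gamma$. The first derivative exists even for $1/2<\gamma\le1$, when this rate is not summable.*

## 4. CONVERGENCE RATES WITHOUT SMOOTHNESS ASSUMPTIONS

We now let $\mu$ be a distribution on $\mathcal Z$ and consider estimators of the form
$$\hat\alpha=\sum_{i=1}^mW_i\,\hat r_t(Z_i),\qquad mt\le c. \tag{5}$$
The numbers $m$ and $t$ are deterministic. The locations $Z_i\in\mathcal Z$ and the real weights $W_i$ may be random, but they are chosen before the runs, and the runs are conditionally independent given them. As in Andradóttir and Glynn (2016), only simulation effort is charged to the budget. In particular, we may integrate known functions against $\mu$.

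### 4.1. An estimator with the canonical rate

Divide $\mathcal Z$ into $n^d$ congruent cubical cells, where $n\ge2$. On each cell, use tensor-product Lagrange interpolation of degree $k-1$, with the same pattern of $k^d$ interior nodes. This defines an operator $\Pi f=\sum_lf(x_l)L_l$ with $(kn)^d$ nodes. Each $L_l$ is supported on one cell, and $\sum_l|L_l|\le\lambda$ for a constant $\lambda=\lambda(k,d)$. Since $\Pi$ reproduces polynomials of degree less than $k$, Taylor's theorem gives $\|g-\Pi g\|_{\mathcal Z}\le Cn^{-k}\|g\|_{C^k(Q)}$. Hence
$$\|f-\Pi f\|_{\mathcal Z}\le CK_Q(f,1/n). \tag{6}$$

Sample $Z_1,\ldots,Z_M$ independently from $\mu$, and let $\bar r_l$ be the average of $R$ runs at the node $x_l$. Define
$$\hat\alpha(c)=\frac1M\sum_{i=1}^M\hat r_t(Z_i)+\sum_lw_l\bar r_l,\qquad w_l=\int L_l\,d\mu-\frac1M\sum_{i=1}^ML_l(Z_i). \tag{7}$$
This has the form (5), with $m=M+R(kn)^d$ and $\sum_i|W_i|\le1+2\lambda$.

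THEOREM 4.1. *Suppose that Assumptions 3.1 and 3.2 hold, that $\mu$ is any distribution on $\mathcal Z$, and that $d<4\gamma(2\gamma-1)$. Choose $\delta$ in the nonempty interval*
$$\frac d{d+4\gamma}<\delta<1-\frac1{2\gamma}.$$
*For large $c$, let $t=\lfloor c^{1-\delta}\rfloor$, $m=\lfloor c/t\rfloor$, $R=\lceil\log c\rceil$, $n=\lfloor(m/R^2)^{1/d}\rfloor$, and $M=m-R(kn)^d$. Then the estimator (7) satisfies*
$$c\,E\{(\hat\alpha(c)-\alpha)^2\}\to E\{\sigma^2(Z)\}.$$
*If also $\sup_{t\in\mathbb N,\,z\in\mathcal Z}\sqrt t\,\|\hat r_t(z)-r_t(z)\|_p<\infty$ for some $p>2$, then $\sqrt c\,(\hat\alpha(c)-\alpha)\Rightarrow N(0,E\{\sigma^2(Z)\})$.*

Proof: Constants in this proof may depend on the simulation. Put $g=r_t-\Pi r_t$. Then $\hat\alpha(c)-\alpha=\hat\alpha_1+\hat\alpha_2+\hat\alpha_3+\hat\alpha_4$, where
$$\begin{aligned}
\hat\alpha_1&=\frac1M\sum_{i=1}^M[\hat r_t(Z_i)-r_t(Z_i)],&\qquad \hat\alpha_2&=\int(r_t-r)\,d\mu,\\
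\hat\alpha_3&=\frac1M\sum_{i=1}^Mg(Z_i)-\int g\,d\mu,& \hat\alpha_4&=\sum_lw_l[\bar r_l-r_t(x_l)].
\end{aligned}$$
Proposition 3.2(b) and (6) give $\|g\|_{\mathcal Z}\le C\phi(1/n)+Ct^{-\gamma}$. The terms of $\hat\alpha_4$ are uncorrelated, and $\sum_lE\{w_l^2\}\le M^{-1}\int\sum_lL_l^2\,d\mu\le\lambda^2/M$. Therefore
$$\|\hat\alpha_2+\hat\alpha_3+\hat\alpha_4\|_2\le C\left(t^{-\gamma}+\frac{\phi(1/n)}{\sqrt M}+\frac1{\sqrt{RMt}}\right). \tag{8}$$

With the stated parameters, $Mt/c\to1$. The first term in (8) is $o(c^{-1/2})$ because $\gamma(1-\delta)>1/2$. The second is of order $c^{-\delta(1/2+2\gamma/d)}$ times a power of $\log c$, which is $o(c^{-1/2})$ because $\delta>d/(d+4\gamma)$. The third is $o(c^{-1/2})$ because $R\to\infty$.

Finally, $\hat\alpha_1$ is an average of i.i.d. centered terms, and $cE\{\hat\alpha_1^2\}=cE\{v_t(Z)\}/M\to E\{\sigma^2(Z)\}$. This proves the first claim. Lyapunov's central limit theorem gives the second. □

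### 4.2. Exact worst-case rates

Fix a cube $Q'$. Let $\mathcal S$ be the class of input-driven simulations that satisfy
$$|r|\le1,\qquad|r_t-r|\le t^{-\gamma},\qquad v_t\le1/t\qquad\text{on }Q'\text{ for all }t\in\mathbb N.$$
Fix $u\ge1+2\lambda$. Let $e_{\rm ran}(c)$ be the infimum of $\sup_{\mathcal S}\|\hat\alpha-\alpha\|_2$ over all estimators (5) with $\sum_i|W_i|\le u$. Let $e_{\rm det}(c)$ be the same infimum when the locations and weights must be deterministic. Constants may now also depend on $u$ and $\mu$, and $\asymp$ means equality up to such constants.

THEOREM 4.2. *Let $\gamma>1/2$, and let $\mu$ have a density on $\mathcal Z$ that is bounded above and away from zero. As $c\to\infty$, both $e_{\rm det}(c)$ and $e_{\rm ran}(c)$ have the exact order*
$$c^{-1/2}+\left(\frac{\log c}{c^\beta}\right)^{\gamma/(1+\beta)},\qquad\text{where }\ \beta=\begin{cases}2/d&\text{for }e_{\rm det},\\ 2/d+1/(2\gamma)&\text{for }e_{\rm ran}.\end{cases}$$
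*In particular, $e_{\rm det}(c)=O(c^{-1/2})$ if and only if $d<4\gamma-2$, and $e_{\rm ran}(c)=O(c^{-1/2})$ if and only if $d<4\gamma(2\gamma-1)$. The same is true if $\mathcal S$ is restricted to regenerative time averages that satisfy Assumption 3.2.*

Proof: Let $m_*=(c\log c)^{1/(1+\beta)}$. The second term in the claimed rate equals $(m_*/c)^\gamma$, and $m_*/c\asymp m_*^{-\beta}\log m_*$.

We begin with the upper bounds. Members of $\mathcal S$ have $E_z|H_t|\le3$. For a fixed $Q\prec Q'$, Proposition 3.2(b) thus gives $[r]_Q\le C$ uniformly over $\mathcal S$. In the deterministic case, make one run at each node $x_l$ and give it the weight $\int L_l\,d\mu=O(n^{-d})$. By (6), the error is at most $C[(n^dt)^{-1/2}+t^{-\gamma}+\phi(1/n)]$. In the random case, use (7) with $R=1$ and $M=n^d$. Then (8) holds uniformly over $\mathcal S$, and $\|\hat\alpha_1\|_2\le(Mt)^{-1/2}$. In both cases $m\asymp n^d$, and the error is at most
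$$C\left[(mt)^{-1/2}+t^{-\gamma}+(m^{-\beta}\log m)^\gamma\right].$$
Taking $m\asymp m_*$ and $t=\lfloor c/m\rfloor$ proves the upper bounds.

For the lower bounds, fix an estimator (5) with $\sum_i|W_i|\le u$, and put $W=\sum_iW_i$. Let $\mathcal S_0$ be the regenerative subclass in the statement, and let $\mathcal E$ be the worst error of the estimator over $\mathcal S_0$. Choose a cube $Q''$ with $Q'\prec Q''$. By Proposition 3.5 and scaling, there is $\eta>0$ such that every smooth pair $(r,b)$ with $[r]_{Q''}\le\eta$ and $\|b\|_{Q''}\le\eta$ is realized in $\mathcal S_0$. We treat the noise, the bias, and the integration error in turn.

First, let the costs be i.i.d. and equal to $0$ or $2$ with equal probabilities. Then $r=r_t=1$ and $v_t=1/t$. Since $\sum_iW_i^2\ge W^2/m$,
$$\mathcal E^2\ge E\{(W-1)^2+W^2/c\}\ge1/(1+c). \tag{9}$$

Second, take $r=0$ and $b=\eta$, so that $r_t=\eta t^{-\gamma}$. By (9), $\|W\|_2\ge1-\mathcal E$. Hence $\mathcal E\ge\eta t^{-\gamma}(1-\mathcal E)$, and so
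$$(m/c)^\gamma\le t^{-\gamma}\le C\mathcal E. \tag{10}$$

Third, take any smooth $r$ with $[r]_{Q''}\le\eta$, and take $b=0$. Conditioning on the locations and weights and using (10), we obtain
$$\Big\|\sum_iW_ir(Z_i)-\int r\,d\mu\Big\|_2\le\mathcal E+ut^{-\gamma}\le C\mathcal E. \tag{11}$$
Divide $\mathcal Z$ into $n^d$ cells with $n=\lceil(2m)^{1/d}\rceil$. Let $B_l$ be a copy, rescaled to cell $l$, of a fixed smooth nonnegative bump of height one supported in $(0,1)^d$. Consider $r=a\sum_l\varepsilon_lB_l$ with signs $\varepsilon_l$. The choices $g=0$ and $g=r$ show that $K_{Q''}(r,h)\le Ca\min(1,(nh)^k)$. Both $\phi(h)$ and $h^k/\phi(h)$ increase on $(0,1/2]$, so $[r]_{Q''}\le Ca/\phi(1/n)$. Thus (11) applies with $a$ equal to a small constant multiple of $\phi(1/n)$.

At least half of the cells have no location in their interior, and $\int B_l\,d\mu\ge n^{-d}/C$ for each $l$. For a deterministic design, compare two sign patterns that agree on the occupied cells and equal $+1$ and $-1$, respectively, on all empty cells. The weighted sums in (11) coincide while the integrals differ by at least $a/C$, so $a\le C\mathcal E$. For a random design, average the square of (11) over independent fair signs. The cross terms vanish and the empty cells contribute at least $a^2n^{-d}/C$, so $an^{-d/2}\le C\mathcal E$. In both cases,
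$$(m^{-\beta}\log2m)^\gamma\le C\mathcal E. \tag{12}$$

Use (10) when $m\ge m_*$ and (12) when $m<m_*$. This gives $(m_*/c)^\gamma\le C\mathcal E$, which together with (9) proves the lower bounds. The two thresholds follow by solving $\gamma\beta/(1+\beta)>1/2$ for $d$. □

Remark 4.3. *In the usual case $\gamma=1$, Theorem 4.2 gives the rates below. Independent sampling gives $c^{-1/3}$ in every dimension.*

| Design | Rate $c^{-1/2}$ | Rate $(\log c/c)^{1/2}$ | Rate in higher dimensions |
|---|---|---|---|
| Deterministic | $d=1$ | $d=2$ | $c^{-2/(d+2)}(\log c)^{d/(d+2)}$ |
| Random | $d\le3$ | $d=4$ | $c^{-(d+4)/(3d+4)}(\log c)^{2d/(3d+4)}$ |

*The logarithms here come from the modulus in Theorem 3.6, and not from the discrepancy of a point set. Bias reduction helps twice, since it permits shorter runs and also certifies more smoothness. If jackknifing achieves Assumption 3.2 with $\gamma=2$, then Theorem 4.1 applies for all $d\le23$.*

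Remark 4.4. *Let $d=1$, let $\mu$ be uniform, and let $3/4<\gamma<2$, so that we may take $k=4$. Simpson's rule with $m$ points has positive weights and error $O(m^{-4})$ on $C^4$. Its error on $r$ is therefore at most $CK_Q(r,1/m)\le C\phi(1/m)$. Under Assumptions 3.1 and 3.2 alone, the Simpson estimator of Andradóttir and Glynn (2016) thus has rate $c^{-1/2}$ when $m\asymp c^\delta$ with $1/(4\gamma)<\delta<1-1/(2\gamma)$. By Theorem 4.2, no deterministic rule with bounded total absolute weight attains this rate uniformly over $\mathcal S$ when $1/2<\gamma\le3/4$.*

## 5. CONCLUSION

When uncertain parameters act only through exponential-family inputs, uniform expansions of the bias and variance of a simulation determine exactly how rough its target can be. For bias exponent $\gamma>1/2$, the possible targets are those with modulus of smoothness $o([h^2\log(1/h)]^\gamma)$. This gives the canonical rate for Bayesian means when $d<4\gamma(2\gamma-1)$, with no smoothness left to verify.

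Our lower bounds are worst-case statements about the estimators (5). A particular system may be much smoother than its bias bound guarantees, and above the critical dimension multilevel methods, which use several run lengths, are faster in the worst case. Priors that reach the stability boundary of a queue, where the expansions are not uniform, are not covered and would be a natural next case to study.

## A. SUPPORTING MATERIAL FOR SECTION 3

Proof of Lemma 3.1: By the chain rule and polarization, it suffices to bound the derivatives of $x\mapsto E_{\theta_0+xv}\{H\}$ at zero, for $\theta_0\in\theta(Q)$ and unit vectors $v$. Here expectations are indexed by the natural parameter.

Let $\Sigma_*$ bound the eigenvalues of $\Sigma$ on $Q'$. Choose $\rho>0$ so that $\rho^2\Sigma_*\le1$ and the $\rho$-neighborhood of $\theta(Q)$ lies in $\theta(Q')$. Put $S=T_1+\cdots+T_t$. For complex $w=x+iy$ with $|w|<\rho$, define
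$$F(w)=\frac{E_{\theta_0}\{He^{wv\cdot S}\}}{(E_{\theta_0}\{e^{wv\cdot T_1}\})^t}=\frac{E_{\theta_0+xv}\{He^{iyv\cdot S}\}}{(E_{\theta_0+xv}\{e^{iyv\cdot T_1}\})^t}.$$
Centering $T_1$ and taking real parts shows that the characteristic function in the last denominator has modulus at least $1-\Sigma_*y^2/2\ge e^{-\Sigma_*y^2}$. Hence $F$ is a ratio of holomorphic functions with nonvanishing denominator, and
$$|F(x+iy)|\le e^{\Sigma_*ty^2},\qquad |F(x)|=|E_{\theta_0+xv}\{H\}|\le\Delta.$$
In particular, $|F|\le t$ on the closed disk of radius $\rho_1=\rho\sqrt{(\log t)/t}$.

The two-constants theorem (see for example Ransford, 1995) states that a holomorphic function bounded by $t$ on a half-disk and by $\Delta$ on its diameter satisfies $|F(w)|\le\Delta\,(t/\Delta)^{\ell(w)}$, where $\ell$ is the harmonic measure of the circular arc. On each half of our disk,
$$\ell(w)=\frac2\pi\left|\arg\frac{\rho_1+w}{\rho_1-w}\right|\le\frac4\pi\arctan\frac{|w|}{\rho_1}\le\frac{2|w|}{\rho_1}.$$
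Since $t/\Delta\le t^{\gamma+2}$, it follows that $|F(w)|\le e^{\gamma+2}\Delta$ whenever
$$|w|\le\frac{\rho_1}{2\log t}=\frac{\rho}{2\sqrt{t\log t}}.$$
Cauchy's estimate on this smaller disk gives $|F^{(j)}(0)|\le C\Delta(t\log t)^{j/2}$. □

Proof of Lemma 3.3: Let $\nu=\nu(z)$ and let $v$ be a unit vector. The polynomial $x\mapsto p(\nu+xv)$ is bounded by $\|p\|_D$ on $[-1,1]$. Bernstein's growth inequality for polynomials therefore gives, for complex $w$,
$$|p(\nu+wv)|\le\|p\|_D\left(|w|+\sqrt{1+|w|^2}\right)^N\le\|p\|_De^{N|w|}.$$
For $1\le j\le N$, Cauchy's estimate with radius $j/N$ bounds the $j$th directional derivative by $(eN)^j\|p\|_D$. Polarization costs a factor of at most $j^j/j!\le e^j$. So the $j$th derivative $p^{(j)}(\nu)$, as a $j$-linear form, has norm at most $(e^2N)^j\|p\|_D$. The case $j=1$ is the gradient bound.

Put $X_i=T_i-\nu$. Substituting $T_i=\nu+X_i$ in the definition of $U_tp$ gives the Hoeffding expansion
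$$U_tp=p(\nu)+\sum_{j=1}^N\frac{(t-j)!}{t!}\sum_{i_1<\cdots<i_j\le t}p^{(j)}(\nu)[X_{i_1},\ldots,X_{i_j}]. \tag{13}$$
Thus $R_lp$ is the sum of the terms with $j\ge l$.

For martingale differences $d_i$, the inequalities of Burkholder (1973) and Minkowski give $\|\sum_id_i\|_{2k}\le C_1(\sum_i\|d_i\|_{2k}^2)^{1/2}$, where $C_1$ depends only on $k$. It follows by induction on $j$ that every $j$-linear form $A$ satisfies
$$\Big\|\sum_{i_1<\cdots<i_j\le t}A[X_{i_1},\ldots,X_{i_j}]\Big\|_{2k}\le C_1^j\binom tj^{1/2}\|A[X_1,\ldots,X_j]\|_{2k}.$$
Indeed, grouping the terms by their largest index $i$ gives martingale differences. Apply the induction hypothesis to each group conditionally on $X_i$, and use $\sum_{i\le t}\binom{i-1}{j-1}=\binom tj$.

The moment $E_z|X_1|^{2k}$ is bounded on $Q'$, and $t!/(t-j)!\ge(t/2)^j$ for $j\le t/2$. Hence the $j$th term of (13) has $L^{2k}$ norm at most $\|p\|_D\,x^j/\sqrt{j!}$, where $x=CN/\sqrt t$. By the Cauchy–Schwarz inequality,
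$$\sum_{j\ge l}\frac{x^j}{\sqrt{j!}}\le x^l\sum_{i\ge0}2^{-i/2}\frac{(\sqrt2\,x)^i}{\sqrt{i!}}\le\sqrt2\,x^le^{x^2},$$
which gives the stated bounds. □
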